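# SHARP LIMITS OF HETEROGENEITY TESTING FOR MASSIVE DATA

Claude

*Autonomous unpublished manuscript*

We determine the minimax separation rate for testing whether $s$ sub-populations of size $n$ have the same varying coefficient, when they share an unknown baseline and each has its own unknown propensity function. The result covers every $s\ge2$ and allows $n$ to stay bounded. The bounds match up to constants, apart from a logarithm at one critical smoothness. The rate has four regimes, one of which is governed by a community detection threshold. It yields a necessary and sufficient condition for the "blessing of aggregation". As a by-product, we find the largest number of sub-populations for which the baseline can be tested at the classical rate.

**1. Introduction.** Large studies are often assembled from many sources, and one must decide whether an effect is the same in all of them. Lu, Cheng and Liu (2016) formalized this through the model

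$$Y=g(X)+Z\beta_j(X)+\epsilon,\qquad j=1,\dots,s,\tag{1.1}$$

with $n$ observations per sub-population, and the hypothesis $H_0:\beta_1=\dots=\beta_s$. For example, $j$ may be a hospital, $Z$ a treatment and $g$ a baseline prognosis. They asked how many sub-populations can be tested with minimax optimality. For a penalized likelihood ratio test they gave a sufficient range of $s$, and they called its lower end the blessing of aggregation. They did not show that either end is necessary, and they took $Z$ independent of $X$.

We answer their question without that independence. Let $X\in[0,1]^d$, and let the propensity $\pi_j(x)=\mathbb E_j(Z\mid X=x)$ be unknown and depend on $j$. Suppose that $g,\beta_j,\pi_j$ have smoothness $\alpha,m,\gamma$. Put

$$a=\frac d{\alpha+\gamma},\qquad e_0=4+\frac dm,\qquad e_1=\frac{e_0}2+a,\qquad e_2=e_0+\frac{d-4\alpha}{\alpha+\gamma},$$

$$r_0=(n^2s)^{-1/e_0},\quad r_1=(n^2s^2)^{-1/e_1},\quad r_2=(n^2s)^{-1/e_2},\quad r_3=(n^2s^{3/2})^{-1/e_1}.$$

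Our main theorem says that the smallest detectable root mean square heterogeneity has order

$$r=\max\{r_0,\ r_1,\ \min(r_2,r_3)\}.\tag{1.2}$$

Here $r_0$ is the oracle rate, which applies when $g$ is known. The rate $r_3$ is the price of removing the confounding bias from every $\beta_j$ by a second-order correction. That price can be too high. All $s$ biases come from the single function $g$, so they lie near a small subspace determined by the propensities, and correcting only within it costs $r_1$. The subspace can be learned from a graph on the sub-populations whose edges are pairs of observations with nearly equal covariates. The rate $r_2$ marks the point where this graph becomes too sparse. It has the scaling of the Kesten–Stigum threshold in community detection (Mossel, Neeman and Sly, 2015).

The closest minimax results concern estimation of a treatment effect function in one population. See Gao and Han (2020), Kennedy et al. (2024), Liu and Neykov (2026) for global losses, and Hou and Li (2026) for uniform and rough designs. Armendariz and Huber (2026) test effect homogeneity across experiments. Kim (2021) gives minimax tests for many distributions against sparse alternatives, with no nuisance regression. To our knowledge, the minimax rate for (1.1) with growing $s$ was unknown.

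We use several existing ideas. Second-order corrections and mixture lower bounds with correlated nuisance perturbations come from Robins et al. (2008, 2009). The bound $r_0$ follows the method of Ingster (1993). Controlling a sparse random matrix only on vectors with small entries follows Feige and Ofek (2005) and Guédon and Vershynin (2016). The new ingredients are a correction restricted to a learned subspace and a lower bound showing that it is optimal.

Section 2 introduces the function spaces, and Section 3 the assumptions and the test. Section 4 states the results, and Section 5 gives examples. Proofs are in the appendices.

**Notations:** Write $N=ns$. For $t>0$, $\mathcal H^t$ is the Hölder ball of order $t$ and radius $L$ on $\mathcal X=[0,1]^d$. The class $\mathcal H^0$ consists of all measurable functions bounded by 1. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,m,\gamma,L$ and on $\kappa,\delta$ introduced below. The symbol $\|\cdot\|$ denotes an $L^2$ or operator norm.

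**2. Background.**

2.1. *Piecewise Polynomials.* A *level* is a number $\ell\in\{1,2^d,4^d,\dots\}$. It indexes the partition of $\mathcal X$ into $\ell$ equal cubes. Write $\ell'=2^d\ell$, and let $\mathrm{lev}(x)$ be the least level that is at least $x$. Sums over $\ell$ run over levels.

Let $\Pi_\ell$ project $L^2(\mathcal X)$ onto piecewise polynomials of degree at most $\lceil m\rceil+\lceil\alpha\rceil+\lceil\gamma\rceil$ on this partition, and put $\Lambda_\ell=\Pi_{\ell'}-\Pi_\ell$. The kernels of $\Pi_\ell$ and $\Lambda_\ell$ are bounded by $C\ell$ and vanish unless both arguments lie in one cube of level $\ell$. For $g\in\mathcal H^\alpha$, Taylor's theorem gives $\|(I-\Pi_\ell)g\|\le C\ell^{-\alpha/d}$.

2.2. *Product Hilbert Space.* Let $\mathbb H=L^2(\{1,\dots,s\}\times\mathcal X)$ under the uniform probability measure. Thus $\|h\|^2=s^{-1}\sum_j\|h_j\|^2$. Write $\bar h=s^{-1}\sum_jh_j$.

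Fix a level $k$ and call its cubes $Q$ *coarse*. Let $V\subset\mathbb H$ consist of those $u$ for which every $u_j$ is a polynomial of degree at most $\lceil m\rceil$ on each coarse cube. Let $V_Q\subset V$ be the functions supported on $Q$, and $V_0\subset V$ those that do not depend on $j$. Denote by $P,P_0$ the projections onto $V,V_0$. Then $\dim V\asymp D:=ks$, $\dim V_Q\asymp s$ and $\dim V_0\asymp k$. If all $\beta_j\in\mathcal H^m$, then $\|\beta-P\beta\|\le Ck^{-m/d}$. Equivalence of norms on polynomials gives

$$s^{-1}\textstyle\sum_j\|u_j\|_\infty^2\le Ck\|u\|^2,\qquad u\in V_Q.\tag{2.1}$$

For $\omega=(j,x)$, let $\phi_\omega\in V$ be the reproducing kernel, so that $\langle\phi_\omega,u\rangle=u(\omega)$. It is supported on one sub-population and one coarse cube, and $\|\phi_\omega\|^2\le CD$. Every operator $F$ on $V$ has $\operatorname{tr}F=\int\langle\phi_\omega,F\phi_\omega\rangle\,d\omega$.

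**3. Three-Step Testing.**

3.1. *Model Assumptions.* All observations are independent, and they are identically distributed within each sub-population.

**Assumption 3.1** (Covariate and Noise). In every sub-population, $X$ is uniform on $\mathcal X$, $|Z|\le1$, $\mathrm{Var}(Z\mid X)\ge\kappa$, $\mathbb E(\epsilon\mid X,Z)=0$ and $\mathbb E(\epsilon^2\mid X,Z)\le1$. Here $\kappa\in(0,1)$. The law of $(Z,\epsilon)$ given $X$ is otherwise unknown and may depend on $j$.

**Assumption 3.2** (Smoothness). We have $g\in\mathcal H^\alpha$, $\beta_j\in\mathcal H^m$ and $\pi_j\in\mathcal H^\gamma$, where $\alpha>0$, $m\ge d/2$ and $\gamma\ge0$ are known.

Let $v_j(x)=\mathbb E_j(Z^2\mid X=x)$ and $b_\ell=\ell^{-\gamma/d}$. Define $T:L^2(\mathcal X)\to V$, $\mathcal A_\ell:\mathbb H\to V$ and $G_\ell:V\to V$ by

$$Tf=P(\pi f),\qquad \mathcal A_\ell h=P\big(vh-\pi\,\Pi_\ell\overline{\pi h}\big),\qquad G_\ell=T\Lambda_\ell T^*.$$

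Note that $T^*u=\overline{\pi u}$. For $\ell\ge k$, these operators act separately on each coarse cube.

**Proposition 3.3.** For $\ell\ge k$:

1. $\|\mathcal A_\ell\|\le1$, and $\langle u,\mathcal A_\ell u\rangle\ge\kappa\|u\|^2$ for $u\in V$.
2. $\|T(I-\Pi_\ell)\|\le Cb_\ell$.
3. $\langle\phi_\omega,G_\ell\phi_\omega\rangle\le C_0kb_\ell^2$ for all $\omega$, with a constant $C_0$.

3.2. *The Test.* Let $\rho=C_*r$, with $C_*\ge1$ a large constant. Put

$$k=\mathrm{lev}(\rho^{-d/m}),\quad \ell_0=\mathrm{lev}(N\vee k),\quad K=\ell_0\vee\mathrm{lev}(\rho^{-a}),\quad \sigma_\ell^2=\frac1N+\frac\ell{N^2}.$$

Form 16 disjoint *folds*, each with $\lfloor n/16\rfloor$ observations from every sub-population, and hence of size $N'\asymp N$. Pair them into eight *batches*. Write $W_i=(j_i,X_i)$, where $j_i$ is the sub-population of observation $i$. For a batch $(I,I')$ and $f\in V_0$, let $R_i=Y_i-Z_if(X_i)$ and

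$$\hat\theta_\ell(f)=\frac1{N'}\sum_{i\in I}Z_i\phi_{W_i}\Big\{R_i-\frac1{N'}\sum_{i'\in I'}\Pi_\ell(X_i,X_{i'})R_{i'}\Big\}\in V.$$

**Step 1.** (Confounding Subspaces) We choose projections $S_\ell$ on $V$ for $\ell_0\le\ell<K$. If $\rho\ge r_3$, take $S_\ell=I$. Otherwise, with a small constant $c_0$, put

$$\eta_\ell=\sigma_\ell\sqrt{k\{s+\log(1/\rho)\}},\qquad \lambda_\ell=\eta_\ell+c_0b_K^2\,\frac\ell K,\qquad |u|_\ell^2=\|u\|^2+\frac{\eta_\ell}k\|u\|_\infty^2 .$$

In batch 1, call $(i,i')\in I\times I'$ *matched* if these are the only two observations of the batch in some cube of level $\ell$. Define

$$\hat G_\ell(u)=\frac{e^{2N'/\ell}}{N'^2}\sum_{(i,i')\ \rm matched}Z_iZ_{i'}\,u(W_i)u(W_{i'})\,\Lambda_\ell(X_i,X_{i'}).$$

On each $V_Q$, let $\tilde G_\ell$ minimize

$$\sup\{|\hat G_\ell(u)-\langle u,Fu\rangle|:\ u\in V_Q,\ |u|_\ell\le1\}\tag{3.1}$$

over all $F\succeq0$ with $\sup_\omega\langle\phi_\omega,F\phi_\omega\rangle\le C_0kb_\ell^2$. Let $S_\ell$ project onto the eigenspaces of $\tilde G_\ell$ with eigenvalues above $\lambda_\ell$.

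**Step 2.** (Common Coefficient) For $t=1,2$, compute from batch $t$ the linear map $\hat A_tf=P_0\{\hat\theta_K(0)-\hat\theta_K(f)\}$ on $V_0$. It is block diagonal over the coarse cubes. On each block, let $H_t$ be its inverse if its least singular value is at least $\kappa/2$, and zero otherwise. Using batch $t+2$, set

$$f_0=0,\qquad f_t=f_{t-1}+H_tP_0\hat\theta_K(f_{t-1}),\quad t=1,2 .$$

**Step 3.** (Aggregation) From batch 5 compute $\hat\vartheta=\hat\vartheta(f_2)$, where

$$\hat\vartheta(f)=\hat\theta_{\ell_0}(f)+\sum_{\ell_0\le\ell<K}S_\ell\{\hat\theta_{\ell'}(f)-\hat\theta_\ell(f)\}.$$

Obtain $\hat\vartheta'$ in the same way, with batches 6–8 replacing batches 3–5. Reject $H_0$ if $\langle\hat\vartheta,\hat\vartheta'\rangle>C_1\bar\rho^{\,2}$. Here $C_1$ is a large constant, $\bar\rho=\rho$ if $\alpha\ne d/4$, and $\bar\rho=\rho\log N$ if $\alpha=d/4$.

**4. Minimax Theory.**

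4.1. *Heterogeneity Testing.* Measure heterogeneity by $\Delta^2=s^{-1}\sum_j\|\beta_j-\bar\beta\|^2$. Fix $\delta\in(0,1)$ and define

$$\rho^*(n,s)=\inf\Big\{t>0:\ \inf_\psi\Big[\sup_{\Delta=0}\mathbb P(\psi=1)+\sup_{\Delta\ge t}\mathbb P(\psi=0)\Big]\le\delta\Big\}.$$

The inner infimum is over all tests, and the suprema are over laws satisfying Assumptions 3.1 and 3.2.

**Theorem 4.1.** There are constants $c,C,N_0$ such that the following holds for all $s\ge2$ and $n\ge16$ with $N\ge N_0$. If $\alpha\neq d/4$, then

$$c\,r\le\rho^*(n,s)\le C\,r,$$

with $r$ given by (1.2). If $\alpha=d/4$, then $cr\le\rho^*(n,s)\le Cr\log N$. The test of Section 3.2 attains the upper bounds.

**Corollary 4.2** (Blessing of Aggregation). Along any sequence with $s\ge2$, $n\ge16$ and $N\to\infty$, we have $\rho^*(n,s)\asymp r_0$ if and only if

$$s^{3e_0/2-a}\gtrsim n^{2a-e_0}\quad\text{when }\alpha>d/4,\qquad\qquad s^{e_0-a}\gtrsim n^{2a-e_0}\quad\text{when }\alpha<d/4 .$$

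Thus aggregation is unnecessary when $a\le e_0/2$. When $e_0/2<a<e_0$, the oracle rate is attainable exactly when $s$ is at least an explicit power of $n$. When $a>e_0$, no number of sub-populations suffices. An upper bound on $s$ is never required.

**Remark 4.3.** If $g$ is known, we may subtract it and take $\alpha$ arbitrarily large. If $\pi_j\equiv0$, as in Lu, Cheng and Liu (2016), we may take $\gamma$ arbitrarily large. In both cases the rate is $r_0$ for every $s$, because the lower bound in Appendix B.1 has $g=\pi_j=0$.

Their radius for $d=1$ is stated for a sum of consecutive differences in a penalized norm. After division by $\sqrt s$, it equals $s^{-1/(8m+2)}r_0$, which is smaller than $r_0$. Their formula (4.6) counts the smoothing bias once, and counting it once per sub-population gives $r_0$. We use none of their results.

4.2. *Homogeneity Testing.* Now test $g=0$ against $\|g\|\ge t$, with the $\beta_j$ as nuisance. Define $\rho_g^*(n,s)$ as above.

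**Theorem 4.4.** Suppose in addition that $Z\in\{-1,1\}$, $\alpha=m$ and $\gamma=0$. For $n\ge2$, $s\ge1$ and $N\ge N_0$,

$$\rho_g^*(n,s)\asymp N^{-2m/(4m+d)}\vee(Nn)^{-2m/(4m+3d)}.$$

In particular, the rate $N^{-2m/(4m+d)}$ is attainable if and only if $s\lesssim N^{(4m-d)/(4m+d)}$.

For $d=1$, Shang and Cheng (2017) found the same threshold for one divide-and-conquer test on homogeneous data. With heterogeneous coefficients and propensities, it applies to every test.

**5. Examples.** Take a Lipschitz baseline and arbitrary propensities, so that $\alpha=1$ and $\gamma=0$.

5.1. *Three Covariates.* For $d=m=3$, the rate is $N^{-4/11}\vee(n^2s)^{-1/5}$. The oracle rate holds exactly when $s\gtrsim n^{2/9}$. The bound $r_0\vee r_3$ for the full correction would require $s\gtrsim n^{1/2}$.

5.2. *Five Covariates.* For $d=5$ and $m=5/2$, all four regimes occur.

| Range of $s$ | Minimax rate |
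|---|---|
| $s\le n^{1/3}$ | $r_1=(ns)^{-1/4}$ |
| $n^{1/3}\le s\le n^{4/5}$ | $r_2=(n^2s)^{-1/7}$ |
| $n^{4/5}\le s\le n^4$ | $r_3=(n^2s^{3/2})^{-1/8}$ |
| $s\ge n^4$ | $r_0=(n^2s)^{-1/6}$ |

## APPENDIX A: UPPER BOUND IN THEOREM 4.1

Since $r\to0$ as $N\to\infty$, we may assume that $\rho$ is small. For any small $\rho$, with $k\asymp\rho^{-d/m}$ and $M=N^2\rho^a$, the definitions give

$$\frac{N^2\rho^4}D\asymp\Big(\frac\rho{r_0}\Big)^{e_0},\quad \frac{M\rho^2}{\sqrt k}\asymp\Big(\frac\rho{r_1}\Big)^{e_1},\quad \frac{M\rho^{4a\gamma/d}}D\asymp\Big(\frac\rho{r_2}\Big)^{e_2},\quad \frac{M\rho^2}{\sqrt D}\asymp\Big(\frac\rho{r_3}\Big)^{e_1},\tag{A.1}$$

$$N\rho^a=(\rho/r_3)^{e_1}(r_0/\rho)^{e_0/2}.\tag{A.2}$$

Also $r_0\ge N^{-2/e_0}\ge N^{-1/2}$. For $\rho=C_*r$, using $m\ge d/2$, we obtain

$$k\lesssim\rho^{-2}\le N\asymp\ell_0,\qquad \sigma_{\ell_0}^2\sqrt D\lesssim\rho^2,\qquad \sigma_K^2\sqrt k\lesssim\rho^2,\qquad k\sigma_K^2\lesssim\rho.\tag{A.3}$$

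The constants in these bounds do not depend on $C_*$.

**A.1. Proof of Proposition 3.3.** The map $h\mapsto vh-\pi\Pi_\ell\overline{\pi h}$ is self-adjoint on $\mathbb H$. Its quadratic form is $\langle h,vh\rangle-\|\Pi_\ell\overline{\pi h}\|^2$. By Jensen's inequality, this lies between $\langle h,(v-\pi^2)h\rangle\ge\kappa\|h\|^2$ and $\|h\|^2$. This proves part 1.

On each cube of level $\ell$, approximate $\pi_j$ by its Taylor polynomial, or by zero if $\gamma=0$. For $u\in V$, the product of this approximation with $u_j$ lies in the range of $\Pi_\ell$. Hence $\|(I-\Pi_\ell)(\pi_ju_j)\|\le Cb_\ell\|u_j\|$. Averaging over $j$ proves part 2. For $u=\phi_\omega$ only one $j$ contributes, so $\|\Lambda_\ell T^*\phi_\omega\|^2\le Cb_\ell^2\|\phi_\omega\|^2/s$. This proves part 3. □

**A.2. Moments of the Score.**

**Lemma A.1.** Let $\ell\ge k$, and let $f\in V_0$ be random and independent of the batch. Put $\Gamma=1+\sup_x\mathbb Ef(x)^2$. Then

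$$\theta_\ell(f):=\mathbb E\{\hat\theta_\ell(f)\mid f\}=T(I-\Pi_\ell)g+\mathcal A_\ell(\beta-f),\qquad \mathrm{Cov}\{\hat\theta_\ell(f)-\theta_\ell(f)\}\preceq C\Gamma\sigma_\ell^2I.$$

PROOF. Let $O,O'$ be independent draws from the equal mixture of the sub-populations. Fold averages are unbiased for this mixture. Given $f$,

$$\mathbb E(ZR\mid W)=\pi g+v(\beta-f),\qquad \mathbb E(R\mid X)=g+\overline{\pi(\beta-f)}=:\mu_f.$$

This gives the mean.

Fix $u\in V$. The linear part of $\langle u,\hat\theta_\ell(f)\rangle$ has expected conditional variance at most $C\Gamma\|u\|^2/N$. The other part is a two-sample U-statistic with kernel $h=Zu(W)\Pi_\ell(X,X')R'$. The Hoeffding decomposition for independent observations bounds its expected conditional variance by

$$(\mathbb Eh_1^2+\mathbb Eh_2^2)/N'+\mathbb Eh^2/N'^2,$$

where $h_1=Zu(W)(\Pi_\ell\mu_f)(X)$ and $h_2=R'(\Pi_\ell T^*u)(X')$. We have $\mathbb E(R^2\mid W)\le C\Gamma$, and the kernel bound gives $\sup_x\mathbb E(\Pi_\ell\mu_f)(x)^2\le C\Gamma$. Hence $\mathbb Eh_1^2+\mathbb Eh_2^2\le C\Gamma\|u\|^2$ and $\mathbb Eh^2\le C\Gamma\ell\|u\|^2$. □

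By Proposition 3.3, $\|T(I-\Pi_K)g\|\le CK^{-(\alpha+\gamma)/d}\le C\rho$. Also $\|\beta-P\beta\|\le C\rho$. Therefore

$$\kappa\|\beta-f\|-C\rho\le\|\theta_K(f)\|\le\|\beta-f\|+C\rho,\qquad f\in V_0.\tag{A.4}$$

**A.3. The Confounding Subspaces.** The matched pairs may form a graph of bounded average degree. We therefore prove a one-sided comparison, which needs no operator norm concentration.

**Lemma A.2.** With probability at least $1-\delta/8$, we have $G_\ell\preceq2\tilde G_\ell+C\eta_\ell I$ for all $\ell_0\le\ell<K$.

PROOF. Fix $\ell$ and $Q$, and write $G,\tilde G,\eta$ for the corresponding quantities.

*Poisson comparison.* Let $n'=\lfloor n/16\rfloor$. The number of points in $Q$ from one fold and one sub-population is Binomial$(n',1/k)$. Its likelihood ratio against Poisson$(n'/k)$, at the value $x$, is

$$\frac{\mathbb P\{\mathrm{Poi}(n'-n'/k)=n'-x\}}{\mathbb P\{\mathrm{Poi}(n')=n'\}}\le C,$$

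by Stirling's formula and $k\ge2$. We may therefore make these $2s$ counts independent Poisson variables, at the cost of a factor $C^{2s}$ in probabilities.

*Concentration.* In the Poisson model, for $u\in V_Q$, the statistic $\hat G_\ell(u)$ is a sum of independent terms $\xi_J$, one for each cube $J\subset Q$ of level $\ell$. The cube $J$ holds a matched pair with probability $(N'/\ell)^2e^{-2N'/\ell}$. The two points are then independent draws from the mixture conditioned on $J$. Hence $\mathbb E\hat G_\ell(u)=\langle u,Gu\rangle$, and

$$|\xi_J|\le C\sigma_\ell^2\|u\|_\infty^2,\qquad \sum_J\mathbb E\xi_J^2\le\frac{C\ell^2}{N^2}\sum_J\|u1_J\|^4\le Ck\sigma_\ell^2\|u\|^4 .$$

The last step uses $\|u1_J\|^2\le C(k/\ell)\|u\|^2$, which follows from (2.1). Let $t=C'\{s+\log(1/\rho)\}$. Bernstein's inequality gives $|\hat G_\ell(u)-\langle u,Gu\rangle|\le C\eta|u|_\ell^2$ with probability at least $1-2e^{-t}$, where $C$ depends on $C'$.

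The unit ball of $|\cdot|_\ell$ in $V_Q$ has a $1/8$-net of size at most $17^{\dim V_Q}$. By polarization, the largest absolute value of a quadratic form on the ball is at most twice that on the net. There are at most $C\rho^{-3}$ pairs $(\ell,Q)$. For large $C'$, a union bound absorbs these factors and $C^{2s}$. By Proposition 3.3, $G$ is feasible in (3.1). So, with probability at least $1-\delta/8$ in the original model, for all $(\ell,Q)$,

$$|\langle u,(G-\tilde G)u\rangle|\le C_2\eta|u|_\ell^2,\qquad u\in V_Q.\tag{A.5}$$

*The leading eigenvector.* Suppose the top eigenvalue $\lambda$ of $G-2\tilde G$ is positive, with unit eigenvector $u$. Put $z=\langle u,Gu\rangle$. Then $z\ge\lambda$ and $\langle u,\tilde Gu\rangle\le z/2$. For every feasible $F$, the Cauchy–Schwarz inequality gives $\|Fu\|_\infty^2\le C_0k\langle u,Fu\rangle$. Since $\lambda u=Gu-2\tilde Gu$, we get $\lambda\|u\|_\infty\le3\sqrt{C_0kz}$. Now (A.5) yields

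$$z/2\le C_2\eta\,(1+9C_0\eta z/\lambda^2).$$

Dividing by $z\ge\lambda$ gives $1/2\le C_2\eta/\lambda+9C_0C_2\eta^2/\lambda^2$. Thus $\lambda\le C\eta$. □

**Lemma A.3.** Suppose that $\rho<r_3$, $c_0$ is small and $C_*$ is large. Put $\varepsilon_\ell=\|(I-S_\ell)T\Lambda_\ell\|$. On the event of Lemma A.2,

$$\sum_\ell\varepsilon_\ell\le\frac\kappa2,\qquad \sum_\ell\varepsilon_\ell\,\ell^{-\alpha/d}\le C\bar\rho,\qquad \sum_\ell\sigma_\ell(\operatorname{rank}S_\ell)^{1/4}\le C\rho,$$

where the sums run over $\ell_0\le\ell<K$.

PROOF. By (A.2), $\rho^{-a}>N\ge\rho^{-2}$. Hence $K\asymp\rho^{-a}$ and $\alpha+\gamma<d/2$.

Since $\rho<r_3$, we have $\rho\ge C_*r_2$. Thus $n^2s\rho^{e_2}\ge1>n^2s^{3/2}\rho^{e_1}$, which forces $e_1>e_2$. By (A.1),

$$\eta_K^2/b_K^4\lesssim(r_2/\rho)^{e_2}+(r_1/\rho)^{e_1}\rho^{e_1-e_2}\log(1/\rho)\lesssim C_*^{-e_2}.\tag{A.6}$$

Write $x_\ell=\ell/K$, so that $\eta_\ell\asymp\eta_Kx_\ell^{1/2}$ and $\sigma_\ell\asymp\sigma_Kx_\ell^{1/2}$. Lemma A.2 gives $\varepsilon_\ell^2=\|(I-S_\ell)G_\ell(I-S_\ell)\|\le2\lambda_\ell+C\eta_\ell$. Consequently

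$$\varepsilon_\ell\le C\eta_\ell^{1/2}+Cc_0^{1/2}b_Kx_\ell^{1/2}.\tag{A.7}$$

Summing the geometric series and using (A.6) proves the first claim.

For the second claim, the last term of (A.7) contributes at most $Cb_KK^{-\alpha/d}\sum_\ell x_\ell^{1/2-\alpha/d}\le C\rho$. The terms $\eta_\ell^{1/2}\ell^{-\alpha/d}$ are comparable to a multiple of $\ell^{1/4-\alpha/d}$, so there are three cases.

- If $\alpha<d/4$, their sum is at most $C\eta_K^{1/2}K^{-\alpha/d}\le C\rho$, by (A.6).
- If $\alpha=d/4$, each of the $O(\log N)$ terms obeys that bound.
- If $\alpha>d/4$, their sum is at most $C\eta_{\ell_0}^{1/2}N^{-\alpha/d}$. By (A.3), $\eta_{\ell_0}^2\le CN\rho^4\log N$. The sum is therefore at most $C\rho N^{1/4-\alpha/d}(\log N)^{1/4}\le C\rho$.

Finally, $\operatorname{rank}S_\ell\le\operatorname{tr}\tilde G_\ell/\lambda_\ell\le C_0kb_\ell^2/\lambda_\ell\le Ckx_\ell^{-1-2\gamma/d}$. The third sum is at most $C\sigma_Kk^{1/4}\sum_\ell x_\ell^{1/4-\gamma/(2d)}$. This is at most $C\rho$, by (A.3) and $\gamma<d/2$. □

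**A.4. The Common Coefficient.** Let $\mathcal D$ denote batches 1 and 2, and put $f^\circ=\mathbb E(f_2\mid\mathcal D)$.

**Lemma A.4.** We have $\mathrm{Cov}(f_2\mid\mathcal D)\preceq C\sigma_K^2P_0$ and $\sup_x\mathbb E\{f_2(x)^2\mid\mathcal D\}\le C$. Under $H_0$, also $\mathbb E\|f^\circ-\beta\|^2\le C\rho^2$.

PROOF. Let $A$ be the restriction of $P_0\mathcal A_K$ to $V_0$. It is block diagonal, with blocks of bounded dimension, and $\kappa I\preceq A\preceq I$. Put $f^*=A^{-1}P_0\theta_K(0)$. Since $\theta_K(0)$ is the projection of a bounded function, $\|f^*1_Q\|^2\le C/k$ for every $Q$.

Let $\xi_t=\hat\theta_K(f_{t-1})-\theta_K(f_{t-1})$. Then

$$f_t-f^*=(I-H_tA)(f_{t-1}-f^*)+H_tP_0\xi_t,\qquad\|H_t\|\le2/\kappa.\tag{A.8}$$

Condition on $\mathcal D$. The mean of $f_t$ has squared norm at most $C/k$ on each block, so it is bounded by (2.1). Lemma A.1 and (2.1) now give, first for $t=1$ and then for $t=2$,

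$$\mathrm{Cov}(f_t)\preceq C\sigma_K^2P_0,\qquad\sup_x\mathbb Ef_t(x)^2\le C+Ck\sigma_K^2\le C.$$

Next, $\hat A_t$ is unbiased for $A$. Apply Lemma A.1 to unit vectors of one block, whose squared sup norm is at most $Ck$. This gives $\mathbb E\|(\hat A_t-A)_Q\|^2\le Ck\sigma_K^2\le C\rho$. In both cases of the definition of $H_t$,

$$\|(I-H_tA)_Q\|\le(2/\kappa)\|(\hat A_t-A)_Q\|.$$

By (A.8), $f^\circ-f^*=-(I-H_2A)(I-H_1A)f^*$. Since $H_1$ and $H_2$ are independent, summing over blocks gives $\mathbb E\|f^\circ-f^*\|^2\le C\rho^2$.

Under $H_0$ we have $P\beta\in V_0$ and $A(f^*-P\beta)=P_0\theta_K(P\beta)$. By (A.4), $\|f^*-\beta\|\le C\rho$. □

**A.5. Completion of the Proof.** Condition on $\mathcal D$, and if $\rho<r_3$, work on the event of Lemma A.2. The mean of $\hat\vartheta(f)$ for fixed $f$ is the affine function

$$\vartheta(f)=\theta_K(f)+\sum_\ell(I-S_\ell)T\Lambda_\ell\{g+\overline{\pi(\beta-f)}\}.$$

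The sum vanishes if $\rho\ge r_3$. By Lemma A.3, the linear part of $\vartheta$ has norm at most 2, and with (A.4),

$$\tfrac\kappa2\|\beta-f\|-C\bar\rho\le\|\vartheta(f)\|\le2\|\beta-f\|+C\bar\rho.$$

The mean of $\hat\vartheta$ is $\vartheta^\circ=\vartheta(f^\circ)$. As $f^\circ$ does not depend on $j$, we always have $\|\vartheta^\circ\|\ge\kappa\Delta/2-C\bar\rho$. Under $H_0$, Lemma A.4 and Markov's inequality give $\|\vartheta^\circ\|\le C\bar\rho$ outside a further $\mathcal D$-event of probability $\delta/8$.

For a random vector $\xi$, put $\nu(\xi)=\|\mathrm{Cov}\,\xi\|_{\rm HS}^{1/2}$. This is the Schatten 4-norm of the map $u\mapsto\langle u,\xi-\mathbb E\xi\rangle$, so it satisfies the triangle inequality. If $\mathrm{Cov}\,\xi\preceq\sigma^2I$ and $S$ is a projection, then $\nu(S\xi)\le\sigma(\operatorname{rank}S)^{1/4}$.

Write $\hat\vartheta=\vartheta(f_2)+\{\hat\vartheta(f_2)-\vartheta(f_2)\}$. If $\rho<r_3$, then Lemmas A.1, A.3 and A.4, together with (A.3), give

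$$\nu(\hat\vartheta)\lesssim\sigma_Kk^{1/4}+\sigma_{\ell_0}D^{1/4}+\sum_\ell\sigma_\ell(\operatorname{rank}S_\ell)^{1/4}\lesssim\rho .$$

If $\rho\ge r_3$, then $\hat\vartheta(f)=\hat\theta_K(f)$, and $\nu(\hat\vartheta)\lesssim\sigma_KD^{1/4}\lesssim\rho$ by (A.1).

The vectors $\hat\vartheta,\hat\vartheta'$ are independent copies, with covariance $\Sigma$, say. Their inner product has mean $\|\vartheta^\circ\|^2$ and variance

$$2\langle\vartheta^\circ,\Sigma\vartheta^\circ\rangle+\|\Sigma\|_{\rm HS}^2\le C(\rho^2\|\vartheta^\circ\|^2+\rho^4).\tag{A.9}$$

By Chebyshev's inequality, the conditional type I error is at most $\delta/4$ for large $C_1$. The conditional type II error is at most $\delta/4$ when $\Delta$ exceeds a large multiple of $\bar\rho$. Adding the exceptional events gives total error below $\delta$. □

## APPENDIX B: LOWER BOUND IN THEOREM 4.1

By Pinsker's inequality, it suffices to find two priors on the model with three properties. The first is supported on $H_0$. The second gives $\Delta\ge c\rho$ with probability tending to one. The Kullback–Leibler divergence between the mixtures is below a small constant depending on $\delta$.

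We take $Z,Y\in\{-1,1\}$, so that $(\pi,g,\beta)$ determines the law. Let $k=\mathrm{lev}(\rho^{-d/m})$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $B$ consist of one rescaled copy of it in each coarse cube. We first fix a small constant $c_1$ that keeps the constructions in the model, and then choose a small $c_*$. A *random sign* is uniform on $\{-1,1\}$ and independent of everything else.

**B.1. The Rate $r_0$.** Let $\rho=c_*r_0$ and $g=\pi_j=0$. Compare $\beta=0$ with $\beta_j=c_1\rho\zeta_{jQ}B$ on $Q$, where the $\zeta_{jQ}$ are random signs. With $\beta'$ an independent copy,

$$1+\chi^2=\mathbb E\prod_j(1+\langle\beta_j,\beta_j'\rangle)^n\le\cosh(Cn\rho^2/k)^{ks}\le\exp(Cc_*^{e_0}).$$

Moreover $\Delta^2\asymp\rho^2k^{-1}\sum_Q(1-\bar\zeta_Q^2)$. The summands are independent, lie in $[0,1]$ and have mean $1-1/s\ge1/2$. Since $k\to\infty$, we have $\Delta\ge c\rho$ with probability tending to one. Thus $\rho^*\gtrsim r_0$.

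**B.2. A Construction with Confounding.** Let $\rho=c_*\max\{r_1,\min(r_2,r_3)\}$ and $K=\mathrm{lev}(\rho^{-a})$. By B.1 we may assume that $\rho\ge r_0$. Since $r_1\le r_3$, (A.2) gives $N/K\le c_*^{e_1}$. As $k\le CN$, also $k\le K$.

Choose a smooth $\varphi$, compactly supported in $(-1,1)^d$, with $\sum_{h\in\mathbb Z^d}\varphi(x-h)^2=1$. With random signs $w_{Qh}$, put

$$w(x)=\sum_hw_{Qh}\,\varphi(K^{1/d}x-h),\qquad x\in Q.$$

Then $|w|\le2^{d/2}$, $\mathbb Ew(x)=0$ and $\mathbb Ew(x)^2=1$. Let $w'$ be an independent copy. Put $p=c_1K^{-\gamma/d}$ and $q=c_1K^{-\alpha/d}$, so that $pq\asymp\rho$. Given signs $\zeta_j$, consider three configurations on a coarse cube.

| Configuration | $\pi_j$ | $g$ | $\beta_j$ |
|---|---|---|---|
| $1$ | $\zeta_jpBw$ | $qBw$ | $-\zeta_jpqB^2$ |
| $0$ | $\zeta_jpBw$ | $qB(1-p^2B^2)w'$ | $0$ |
| $\circ$ | $0$ | $qB(1-p^2B^2)w'$ | $0$ |

All these functions vanish near the boundary of the cube. The functions $Bw$ and $B^3w$ have Hölder norm of order $t$ at most $CK^{t/d}$, and $B^2$ has Hölder norm of order $m$ at most $Ck^{m/d}$. So for small $c_1$, any choice of configurations and signs across cubes satisfies both assumptions.

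Condition on the covariates. Write $p_i=pB(X_i)$, $q_i=qB(X_i)$, $w_i=w(X_i)$, $w_i'=w'(X_i)$ and $\xi_i=\zeta_{j_i}z_i$. In configurations 1 and 0, the densities of $(Z_i,Y_i)$ with respect to the uniform law are

$$\begin{aligned}d_{1i}&=(1+p_i\xi_iw_i)\{1+q_iy_i(w_i-p_i\xi_i)\}\\&=1+p_i\xi_iw_i+q_iy_i(1-p_i^2)w_i+p_iq_i\xi_iy_i(w_i^2-1),\\ d_{0i}&=(1+p_i\xi_iw_i)\{1+q_iy_i(1-p_i^2)w_i'\}.\end{aligned}$$

For a set $U$ of observations and $t\in\{0,1\}$, expand

$$F_t^U(\xi,y)=\mathbb E_{w,w'}\prod_{i\in U}d_{ti}=\sum_{S,R\subset U}a_t(S,R)\,\xi^Sy^R,$$

where $\xi^S=\prod_{i\in S}\xi_i$. The density in configuration $\circ$ is $F_\circ^U(y)=F_0^U(0,y)$. The displayed formulas give the following facts.

- (F1) $F_t^U=1$ if $|U|=1$. In general, $F_t^U\ge4^{-|U|}$ and $F_\circ^U\ge4^{-|U|}$.
- (F2) $|a_t(S,R)|\le C^{|S\cup R|}p^{|S|}q^{|R|}$.
- (F3) $a_0(S,R)=a_1(S,R)$ if $S$ or $R$ is empty.
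- (F4) $a_t(S,R)=0$ if $|S|+|R|$ is odd, and $a_0(S,R)=0$ if $|R|$ is odd.

For (F4), use the symmetries $(w,w')\mapsto(-w,-w')$ and $w'\mapsto-w'$.

Link two observations if they lie in the same coarse cube and $\|X_i-X_{i'}\|_\infty<2K^{-1/d}$. Different connected components involve disjoint sets of the signs defining $w$ and $w'$. Hence $F_t^U$ and its coefficients factor over components. By (F1), isolated observations can be discarded. Call the remaining components *clusters*.

**Lemma B.1.** Fix $A\ge1$. If $N/K$ is small enough, then for every $Q$ and $l\ge1$,

$$\mathbb E\sum_{(U_1,\dots,U_l)}A^{|U_1|+\dots+|U_l|}\le\mu^l,\qquad\mu=C_A\frac Nk\cdot\frac NK\asymp\frac Mk.$$

The sum is over ordered tuples of distinct clusters in $Q$.

PROOF. A cluster of size $t$ has a rooted plane spanning tree. There are at most $4^t$ shapes and $N^t$ labelings by observations. A given labeled tree is present in $Q$ with probability at most $k^{-1}(4^d/K)^{t-1}$. Distinct clusters use disjoint observations, so these probabilities multiply. Finally, $\sum_{t\ge2}(4A)^t(N/k)(4^dN/K)^{t-1}\le\mu$. □

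**B.3. The Rate $r_1$.** Suppose that $\rho=c_*r_1$. Fix $\zeta_j=(-1)^j$. Under the null, use configuration 0 on every cube. Under the alternative, use configuration 1, with $g$ and all $\beta_j$ multiplied on $Q$ by a random sign $\tau_Q$. Then $\Delta\ge c\rho$ surely.

Given $\tau_Q=\tau$, the likelihood ratio of a cluster $U$ is

$$F_1^U(\xi,\tau y)/F_0^U(\xi,y)=1+E_U+\tau O_U,$$

where $E_U$ and $O_U$ are the even and odd parts in $y$ of $(F_1^U-F_0^U)/F_0^U$. The null density is even in $y$. Therefore $E_U$ and $O_U$ are centered and orthogonal under the null. By (F1)–(F4),

$$|O_U|\le C^{|U|}pq,\qquad|E_U|\le C^{|U|}p^2q^2.$$

The second moment of the likelihood ratio on $Q$ is

$$\mathbb E_{\tau,\tau'}\prod_U(1+\|E_U\|^2+\tau\tau'\|O_U\|^2)\le\exp\Big\{\sum_U\|E_U\|^2+\frac12\Big(\sum_U\|O_U\|^2\Big)^2\Big\}.$$

Here each factor is nonnegative, being an inner product of two likelihood ratios. The exponent bounds the conditional divergence on $Q$. Sum over the independent cubes and average over the covariates with Lemma B.1. By (A.1) and $\sqrt k\rho^2\le C$,

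$$\mathrm{KL}\le Ck\rho^4(\mu+\mu^2)\le Cc_*^{e_1}.$$

Hence $\rho^*\gtrsim r_1$.

**B.4. The Rate $\min(r_2,r_3)$.** Suppose that $\rho=c_*\min(r_2,r_3)$. Define prior $t\in\{0,1\}$ independently on each cube as follows. With probability $1/2$, use configuration $\circ$. Otherwise, use configuration $t$ with fresh random signs $\zeta_1,\dots,\zeta_s$. Adding a common component to both priors is a familiar device in distribution testing (Diakonikolas and Kane, 2016). As in B.1, prior 1 gives $\Delta\ge c\rho$ with probability tending to one.

Fix $Q$ and condition on the covariates. Let $L_t$ be the likelihood ratio of configuration $t$, averaged over its signs, against configuration $\circ$. The conditional divergence on $Q$ is at most

$$\chi^2=\mathbb E_\circ\frac{(L_1-L_0)^2/4}{(1+L_0)/2}\le\mathbb E_\circ(L_1-L_0)^2.$$

*Expansion.* Call a set $S$ of non-isolated observations in $Q$ *balanced* if it has an even number of points from each sub-population. Let $U(S)$ be the union of the clusters that meet $S$. Averaging over $\zeta$ removes all unbalanced sets, and clusters that miss $S$ cancel against the denominator. Thus

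$$L_1-L_0=\sum_{S\ne\emptyset\ \rm balanced}z^S\ \frac{\sum_{R\subset U(S)}\{a_1(S,R)-a_0(S,R)\}y^R}{F_\circ^{U(S)}(y)}.$$

In configuration $\circ$, the $Z_i$ are random signs independent of the $Y_i$. So the terms for different $S$ are orthogonal.

Let $u$ clusters meet $S$ in exactly one point, and let $v$ clusters meet it in at least two. Then $|S|\ge u+2v$. Consider a nonzero coefficient in the inner sum. Since $|S|$ is even, (F3) and (F4) force $|R|\ge2$. By factorization and (F4), $R$ also meets each of the $u$ clusters. Hence

$$\mathbb E_\circ(L_1-L_0)^2\le\sum_{S\ne\emptyset\ \rm balanced}C^{|U(S)|}\,p^{2u+4v}\,q^{2\max(u,2)}.\tag{B.1}$$

*The probability of balance.* The covariates are identically distributed across sub-populations. After a random reordering of the observations, the sub-population labels are a uniformly random arrangement, independent of the covariates.

A balanced set can be split into pairs with equal labels. There are at most $(|S|/2)^{|S|/2}$ pairings. If $|S|\le s\le N/2$, each pair has equal labels with conditional probability at most $n/(N-|S|)\le2/s$. For every $S$ it follows that

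$$\mathbb P(S\text{ balanced})\le\min(1,|S|/s)^{|S|/2}\le(|S|/s)^{u/2+v}\le u!\,v!\,e^{2|S|}s^{-u/2-v}.$$

*Summation.* Put $x=\mu p^2q^2/\sqrt s$ and $y=\mu p^4/s$. By (A.1),

$$\sqrt k\,x\le Cc_*^{e_1},\qquad y\le Cc_*^{e_2}.$$

In particular $x,y\le1/2$. In (B.1), order the $u$ clusters and the $v$ clusters separately, which cancels the factor $u!\,v!$. Given the clusters, there are at most $2^{|U(S)|}$ choices of $S$. The case $(u,v)=(1,0)$ cannot be balanced. Lemma B.1 therefore bounds the expectation of (B.1) by

$$\sum_{u\ge2,\,v\ge0}x^uy^v+(q^2x+q^4)\sum_{v\ge1}y^v\le C(x^2+q^4y).$$

Since $q^4y\le C\rho^2x$ and $\sqrt k\rho^2\le C$, summing over the $k$ cubes gives

$$\mathrm{KL}\le C(kx^2+\sqrt k\,x)\le Cc_*^{e_1}.$$

Thus $\rho^*\gtrsim\min(r_2,r_3)$. This completes the proof of Theorem 4.1. □

## APPENDIX C: REMAINING PROOFS

**C.1. Proof of Corollary 4.2.** If $\alpha>d/4$, then $r_2\le r_0$, so $r\asymp r_0$ exactly when $r_1\lesssim r_0$. If $\alpha<d/4$, then $r_2/r_0\to\infty$. Since $r_1\le r_3$, in this case $r\asymp r_0$ exactly when $r_3\lesssim r_0$. Finally,

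$$(r_0/r_1)^{e_0e_1}=n^{e_0-2a}s^{3e_0/2-a},\qquad(r_0/r_3)^{e_0e_1}=n^{e_0-2a}s^{e_0-a}.\qquad□$$

**C.2. Proof of Theorem 4.4.** Since $Z^2=1$, we have $ZY=\beta_j(X)+Zg(X)+Z\epsilon$. The two functions have exchanged roles. Let $k=\mathrm{lev}(\rho^{-d/m})$.

For the upper bound, let $\rho$ be the stated rate. Split each sub-population into two folds and compute $\hat\theta_k(0)$ from it alone, with response $ZY$. Average these $s$ vectors. By Lemma A.1 and Proposition 3.3 with $s=1$, the average has mean $\theta$ and covariance $\Sigma$ satisfying

$$\kappa\|g\|-C\rho\le\|\theta\|\le\|g\|+C\rho,\qquad\|\Sigma\|_{\rm HS}\le C\sqrt k\Big(\frac1N+\frac k{Nn}\Big)\le C\rho^2.$$

If $n\ge4$, form two independent copies from halves of every sub-population, and conclude as in (A.9).

If $n<4$, then $\rho\asymp N^{-2m/(4m+3d)}$. Let $\hat\theta^{(j)}$ be the vector from sub-population $j$, and use $s^{-2}\sum_{j\ne j'}\langle\hat\theta^{(j)},\hat\theta^{(j')}\rangle$. Each $\hat\theta^{(j)}$ has bounded mean and covariance at most $CkI$. So this statistic has mean $\|\theta\|^2+O(1/s)$ and variance at most $C\{(k/s)(\|\theta\|^2+s^{-2})+k^3/s^2\}$. Since $k^{3/2}/s\le C\rho^2$, Chebyshev's inequality again applies.

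For the lower bound, the calculation in B.1 with $\pi_j=\beta_j=0$ and $g=c_1\rho\zeta_QB$ gives $1+\chi^2\le\exp(CN^2\rho^4/k)$. This yields the rate $N^{-2m/(4m+d)}$.

Now take $\rho=c_*(Nn)^{-2m/(4m+3d)}$, and assume that it exceeds that rate. Then $t:=Nn\rho^2/k^{3/2}$ is small and $N\rho^2/\sqrt k\ge c$, so $n/k$ is small. Apply B.3 to the response $ZY$, with $K=k$ and $\zeta_j=1$. Use independent copies of $(w,w')$ in different sub-populations, but common signs $\tau_Q$. The coefficient of $Z$ is then common to all sub-populations. It is $g=0$ under the null and $g=-\tau_QpqB^2$ under the alternative.

Only observations from the same sub-population need to be linked. The proof of Lemma B.1 therefore applies with $n/K$ in place of $N/K$, and gives $\mu\asymp Nn/k^2$. Hence $\mathrm{KL}\le Ck\rho^4(\mu+\mu^2)\le C(t+t^2)$, which is small. □
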